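# Iterated CVaR Reinforcement Learning with a Generative Model: The Risk-Neutral Rate on Average over Risk Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a discounted MDP with $S$ states, $A$ actions and effective horizon $H=1/(1-\gamma)$. Learning an $\epsilon$-optimal policy for iterated CVaR at a level $\tau\le1/2$ is known to require $\Omega(SAH^4/(\tau\epsilon^2))$ simulator calls in the worst case, whereas the risk-neutral rate is cubic in $H$. We prove that in every MDP the extra factor $H$ is confined to a small set of risk levels. We give an algorithm that is correct and minimax optimal at every level. On any fixed MDP, its cost averaged over the levels in $[\tau,2\tau]$ is $\tilde O(SAH^3/(\tau\epsilon^2))$, and this is optimal. The improvement requires adaptive sampling: there is a single MDP on which sampling all state-action pairs equally costs $\Omega(SAH^4/(\tau\epsilon^2))$ at every level of the interval. With $R$ batches of samples the optimal exponent of $H$ is $3+1/(2^R-1)$, so $\Theta(\log\log H)$ batches are necessary and sufficient for the cubic rate. We extend the analysis to families of law-invariant coherent risk measures, where the average cost is governed by the weight given to a rare loss. For robust MDPs with Cressie–Read sets of order $\alpha\ge2$, the optimal exponent on average over the radius is $3+1/(\alpha-1)$.

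## 1 Introduction

Iterated risk measures are a standard way to make a sequential decision maker cautious while keeping dynamic programming available. Under iterated Conditional Value at Risk (CVaR), each step is evaluated by the mean of the worst $\tau$-fraction of the continuation values. A basic question is how much additional data this caution requires.

For risk-neutral reinforcement learning (RL) with a generative model, the sample complexity is $\tilde\Theta(SAH^3/\epsilon^2)$ (Azar et al., 2013; Li et al., 2020). Only a $\tau$-fraction of the samples falls in the relevant tail, which suggests the rate $SAH^3/(\tau\epsilon^2)$ for iterated CVaR. Deng, Khan and Zou (2025) considered this guess and refuted it. They proved a lower bound of order $(1-\gamma\tau)SAH^4/(\tau\epsilon^2)$ and an upper bound $\tilde O(SAH^4/(\tau^2\epsilon^2))$. In the minimax sense, risk aversion therefore costs a full factor of the horizon.

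Their hard MDP is chosen after the risk level, and it has a transition probability within $\tau/H$ of $\tau$. In applications the environment comes first, and the level is chosen with no knowledge of its transition probabilities. This leads to the following question.

> Can one MDP require $H^4$ samples at many risk levels?

An MDP can have different states tuned to different levels, and these states can feed into one another, so inspecting the known example does not settle the matter. We show that the answer is yes for learners that sample all pairs equally, and no for adaptive learners.

- **The cubic rate holds on average in every MDP** (Theorem 1). Our algorithm costs $\tilde O(SAH^3/(\tau\epsilon^2))\,(1+\psi(\tau))$ samples, where $\psi$ depends on the MDP and satisfies $\int_0^1\psi(\tau)\,d\tau/\tau\le1$. The output is $\epsilon$-optimal at every state and at exactly the requested level. Only the cost is averaged. The algorithm also attains the worst-case lower bound of Deng et al. at every level.
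- **Equal sampling suffices for a fixed initial distribution** (Theorem 2). Empirical value iteration with a small safety margin attains the cubic rate outside a set of levels of measure $2/\sqrt H$.
- **The rate and the amount of adaptivity are optimal** (Theorem 3).
- **The method extends to coherent risk measures** (Theorem 4). It shows, for instance, that the quartic rate of $\chi^2$-robust RL survives averaging, although that of CVaR does not.

| Problem | Lower bound | Upper bound |
|---|---|---|
| Risk-neutral | $H^3$ | $H^3$ |
| Iterated CVaR, fixed level (Deng et al., 2025) | $(1-\gamma\tau)H^4/\tau$ | $H^4/\tau^2$; $H^3$ if $\tau\ge\gamma$ |
| **This work:** fixed level | as above | $(1-\gamma\tau)H^4/\tau$ |
| Average over levels | $H^3/\tau$ | $H^3/\tau$ |
| Average, equal sampling | $H^4/\tau$ | $H^4/\tau$ |
| Average, $R$ batches | $H^{3+1/(2^R-1)}/\tau$ | $H^{3+1/(2^R-1)}/\tau$ |
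| Average, Cressie–Read order $\alpha\ge2$ | $H^{3+1/(\alpha-1)}/\tau$ | $H^{3+1/(\alpha-1)}/\tau$ |

*Table 1: Sample complexity in units of $SA/\epsilon^2$, omitting logarithms and factors that depend only on $R$. Averages are over $[\tau,2\tau]$ with $\tau\le1/4$, for the worst fixed MDP. The equal-sampling lower bound assumes $S>\lceil H\rceil$. The $R$-batch lower bound is for $A=2$ and $\epsilon=H/40$.*

## 2 Related Work

**Iterated risk measures.** Dynamic programming for these objectives is developed by Ruszczyński (2010) and Bäuerle and Glauner (2022). Du et al. (2023) study online learning under iterated CVaR, and Wang et al. (2023) obtain the analogue of the factor $1/\tau$ for static CVaR. The closest work is Deng et al. (2025), whose setting we adopt and whose two-state example is a component of our lower bounds.

More recently, Bahrami et al. (2026) treat recursive entropic risk, and Mortensen and Talebi (2026) treat recursive optimized certainty equivalents. For CVaR, the latter obtain the policy-learning bound $\tilde O(SAH^6/(\tau^2\epsilon^2))$ and report a lower bound with a factor $\tau^{-2}$ and a smaller power of $H$. By Theorem 1(i), growth of that order cannot persist as $\tau\to0$ with the other parameters fixed. All of these works take the worst MDP at a given risk parameter.

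**Distributionally robust RL.** Shi et al. (2023) prove a quartic rate for $\chi^2$ sets of constant radius, and Wang et al. (2026) obtain quartic terms for KL sets. Both use the variance under the worst-case kernel, as we do. Absorbing sampling error by enlarging an uncertainty set is a familiar idea (Ben-Tal et al., 2013), as is bounding CVaR through a confidence band for the distribution function (Keramati et al., 2020). Our change of level absorbs only the part of the error that the variance cannot control.

**Adaptive and batched sampling.** Zanette et al. (2019) and Al Marjani and Proutiere (2021) use adaptivity to exploit action gaps in risk-neutral MDPs. Our guarantee assumes no gaps and is closer in spirit to smoothed analysis (Spielman and Teng, 2004). We borrow successive elimination from Even-Dar et al. (2006), monotone policy certificates from Sidford et al. (2018), and the leave-one-state-out argument from Agarwal et al. (2020). Our quadratic correction is a one-step form of the total variance argument of Azar et al. (2013). The batch schedule and its lower-bound technique follow work on batched bandits (Perchet et al., 2016; Gao et al., 2019).

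## 3 Preliminaries and Problem Formulation

**Notations.** The letters $c,C$ denote positive universal constants. The notation $\tilde O$ hides powers of $\log(SAH/(\epsilon\delta))$, and no dependence on $\tau$. Inequalities and scalar functions are applied to vectors coordinatewise.

**Conditional Value at Risk.** For a distribution $P$ on a finite set $\mathcal S$ and $V\in\mathbb R^{\mathcal S}$, let $F_{P,V}(t)=P(V\le t)$. For $\tau\in(0,1]$, the CVaR $\rho_\tau(P;V)$ is the mean of the distribution function $\min\{1,F_{P,V}/\tau\}$. It is nondecreasing in both $V$ and $\tau$, and $\rho_\tau(P;V+u)=\rho_\tau(P;V)+u$ for constants $u$.

**Iterated CVaR objective.** An MDP $\mathcal M=(\mathcal S,\mathcal A,\gamma,P,r)$ has known rewards $r(s,a)\in[0,1]$ and unknown transitions $P_{s,a}$. We assume $\gamma\ge1/2$, so $H\ge2$. For a deterministic stationary policy $\pi$, define

$$
(\mathcal Q_\tau V)(s,a)=r(s,a)+\gamma\rho_\tau(P_{s,a};V),
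$$

$$
(\mathcal T_\tau V)(s)=\max_a(\mathcal Q_\tau V)(s,a),\qquad(\mathcal T^\pi_\tau V)(s)=(\mathcal Q_\tau V)(s,\pi(s)).
$$

The last two operators are monotone $\gamma$-contractions. Their fixed points $V^*_\tau$ and $V^\pi_\tau$ satisfy $0\le V^\pi_\tau\le V^*_\tau\le H$, and $V^*_\tau$ is nondecreasing in $\tau$.

**Generative model.** A query $(s,a)$ returns an independent draw from $P_{s,a}$. An *$R$-batch* algorithm makes its queries in at most $R$ batches, each chosen using the answers to the earlier ones. An algorithm uses *equal sampling* if, when it stops, it has queried every pair equally often. Its stopping rule may depend on the data. Algorithms receive $\tau$ as input and depend measurably on it.

**Goal.** An algorithm is *$(\epsilon,\delta)$-correct* if, for every MDP and every level $\tau$, with probability at least $1-\delta$ it returns a deterministic policy with $V^\pi_\tau\ge V^*_\tau-\epsilon$. Let $\mathsf n(\mathcal M,\tau)$ be its expected number of queries. We study

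$$
\bar{\mathsf n}(\mathcal M,\tau_0)=\frac1{\tau_0}\int_{\tau_0}^{2\tau_0}\mathsf n(\mathcal M,\tau)\,d\tau .
$$

## 4 Algorithm

The algorithm solves the empirical MDP at two levels, slightly below and slightly above $\tau$. This gives lower and upper bounds on $V^*_\tau$. A state is retired once its two bounds are close, and the remaining states are sampled again with the two levels closer together.

**Parameters.** Given $\epsilon\in(0,H]$, $\delta\in(0,1)$ and an integer $R\ge1$, set

$$
\xi=\frac{\epsilon}{2^{R+5}},\quad \Lambda=\frac{2H^3}{\tau\xi^2},\quad \ell=1+\log H,\quad \iota=\log\frac{24RS^2AH^3}{\xi\delta},\quad \beta=H^{1/(2^R-1)}. \tag{1}
$$

Let $z_k=\beta^2H(\beta H)^{-2^{1-k}}$. This sequence increases and satisfies

$$
z_1=\beta,\qquad z_{k+1}=\beta\sqrt{Hz_k},\qquad z_R=H. \tag{2}
$$

Let $\bar x=(1-\gamma\tau)H$ if $\tau\ge1/2$, and $\bar x=H$ otherwise. Batch $k$ uses

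$$
x_k=\min\{z_k,\bar x\},\qquad N_k=\lceil16\ell^2\iota\Lambda x_k\rceil,\qquad\theta_k=31(2^k-1)\xi .
$$

Its level shift is $\eta_k=\xi/\sqrt{z_kH^3}$ if $z_k<\bar x$, and $\eta_k=0$ otherwise. Finally, let

$$
\varphi(v)=v-7\xi+\xi(v/H)^2 .
$$

On $[0,H]$ we have $1\le\varphi'\le2$ and $v-7\xi\le\varphi(v)\le v$.

**Value iteration on the active states.** A hat marks an operator built from the empirical transitions of the current batch. For $B\subseteq\mathcal S$ and $w\in[0,H]^{\mathcal S}$, the routine $\mathrm{VI}(B,w,\sigma)$ starts from the vector equal to $0$ on $B$ and to $w$ elsewhere. It applies $\widehat{\mathcal T}_\sigma$ to the coordinates in $B$ for $\lceil H\log(8H^2/\xi)\rceil$ iterations. For $B=\mathcal S$ this is the ICVaR-VI method analyzed by Deng et al.

**Algorithm 1 (ICVaR-SE: state elimination).** Initialize $L=0$, $U=H$, $B=\mathcal S$ and an arbitrary policy $\pi$. For $k=1,\dots,R$:

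1. If $\tau e^{2\eta_k}>1$, skip this batch.
2. Draw $N_k$ fresh samples from every pair in $B\times\mathcal A$.
3. Compute $W^-=\mathrm{VI}(B,L,\tau e^{-\eta_k})$ and $W^+=\mathrm{VI}(B,U,\tau e^{\eta_k})$.
4. At each $s\in B$ with $\varphi(W^-(s))>L(s)$, set $L(s)=\varphi(W^-(s))$ and choose $\pi(s)\in\arg\max_a(\widehat{\mathcal Q}_{\tau e^{-\eta_k}}W^-)(s,a)$.
5. At each $s\in B$, set $U(s)=\min\{H,W^+(s)+8\xi\}$.
6. Remove from $B$ every state with $U(s)-L(s)\le\theta_k$.

Return $\pi$.

## 5 Theoretical Results

**Theorem 1 (Sample Complexity Upper Bound).** *Algorithm 1 is $(\epsilon,\delta)$-correct. Put $\kappa=4^RR\ell^2\iota$. For every MDP $\mathcal M$:*

*(i) At every $\tau\in(0,1]$, the number of samples is at most $C\kappa\,(1-\gamma\tau)SAH^4/(\tau\epsilon^2)$.*

*(ii) There is a function $\psi\ge0$ with $\int_0^1\psi(\tau)\,d\tau/\tau\le1$ such that, for every $\tau\in(0,1]$,*

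$$
\mathsf n(\mathcal M,\tau)\le C\kappa\,\frac{SAH^{3+1/(2^R-1)}}{\tau\epsilon^2}\,\bigl(1+\psi(\tau)\bigr).
$$

*In particular, for $R=R^*:=\lceil\log_2(1+\log_2H)\rceil$ and every $\tau_0\le1/2$,*

$$
\bar{\mathsf n}(\mathcal M,\tau_0)=\tilde O\Bigl(\frac{SAH^3}{\tau_0\epsilon^2}\Bigr),\qquad
\int_{\tau_0}^1\mathsf n(\mathcal M,\tau)\,d\tau=\tilde O\Bigl(\frac{SAH^3}{\epsilon^2}\log\frac1{\tau_0}\Bigr). \tag{3}
$$

**Remark 1.** The second bound in (3) says that a uniformly random level costs no more than risk-neutral RL, up to logarithms. Also, $\psi\ge\lambda$ only on a set of logarithmic measure at most $1/\lambda$. Hence the worst-case rate occurs at an $\tilde O(1/H)$ fraction of the levels in $[\tau_0,2\tau_0]$. Little randomness is needed: if $\log\tau$ is uniform on an interval of length $h\le1$, the expected cost is $\tilde O(SAH^3/(h\tau\epsilon^2))$.

*Proof sketch.* The complete proof is in Appendix B. Write $y=\min\{1,F/\tau\}$ for the distribution function whose mean is the CVaR. With $N$ samples its error is of order $\sqrt{y/(\tau N)}$. A total variance argument would need $\min\{y,1-y\}$ in place of $y$, and the discrepancy near $y=1$ is the source of the extra factor $H$.

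Changing the level by a relative amount $\eta\approx(\tau N)^{-1/2}$ removes the one-sided error wherever $y>1/2$. The remaining error is controlled by the variance. Thus, with $N\approx xH^3/(\tau\epsilon^2)$, a state is resolved unless its optimal value changes by about $\epsilon$ between the levels $\tau e^{\pm2\eta}$, where $\eta\approx\epsilon/\sqrt{xH^3}$.

The optimal value is monotone in the level and bounded by $H$. So a given state is unresolved at a fraction $O(\eta H/\epsilon)=O(1/\sqrt{xH})$ of the levels. The next batch can therefore use the multiplier $\sqrt{xH}$ at constant average cost, and iterating $x\mapsto\sqrt{xH}$ reaches order $H$ in $O(\log\log H)$ steps. Retired states at most double the uncertainty in each batch, which costs only a power of $\log H$. ∎

If performance is measured from a fixed initial distribution, one batch suffices.

**Theorem 2 (Equal Sampling with a Margin).** *Let $x\ge1$ and $\epsilon\in(0,H]$. Put $\xi=\epsilon/16$ and $\eta=\xi/\sqrt{xH^3}$, and define $\Lambda,\ell,\iota$ by (1) with this $\xi$ and $R=1$. Draw $\lceil16\ell^2\iota\Lambda x\rceil=\tilde O(xH^3/(\tau\epsilon^2))$ samples per pair. Let $\pi$ be greedy at level $\tau e^{-\eta}$ for $\mathrm{VI}(\mathcal S,0,\tau e^{-\eta})$ in the empirical MDP. With probability at least $1-\delta$,*

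$$
V^\pi_\tau\ge V^*_{\tau e^{-2\eta}}-15\epsilon/16 .
$$

*Moreover, for every MDP and initial distribution $\mu$, there is a deterministic set $X\subseteq(0,1]$ with $\int_Xd\tau/\tau\le2/\sqrt{xH}$ such that, for $\tau\notin X$, this inequality implies $\langle\mu,V^*_\tau-V^\pi_\tau\rangle\le\epsilon$.*

**Theorem 3 (Sample Complexity Lower Bounds).** *Let $S,A\ge2$, $\tau_0\le1/4$, $\epsilon\le H/40$ and $\delta\le1/10$. Write $I=[\tau_0,2\tau_0]$. The following hold for $(\epsilon,\delta)$-correct algorithms.*

*(a) There is an MDP on which every algorithm has $\mathsf n(\mathcal M,\tau)\ge cSAH^3/(\tau\epsilon^2)$ for all $\tau\in I$.*

*(b) Split $I$ into $J=\lceil H\rceil$ equal cells, and let $S_1,\dots,S_J$ be nonnegative integers with sum $S-1$. There is an MDP on which every algorithm has $\mathsf n(\mathcal M,\tau)\ge cS_jAH^4/(\tau\epsilon^2)$ for all $j$ and all $\tau$ in cell $j$. If every $S_j\ge1$, then on this MDP every equal-sampling algorithm has*

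$$
\mathsf n(\mathcal M,\tau)\ge c\,\frac{SAH^4}{\tau\epsilon^2}\qquad\text{for all }\tau\in I .
$$

*(c) Let $A=2$ and $\epsilon=H/40$. For every $R$-batch algorithm there is an MDP with*

$$
\bar{\mathsf n}(\mathcal M,\tau_0)\ge\frac{c}{R^2}\,\frac{SAH^{3+1/(2^R-1)}}{\tau_0\epsilon^2}.
$$

**Remark 2.** Part (b) is a converse to the constraint on $\psi$. At resolution $1/H$, an MDP can distribute its excess difficulty among the levels as it likes, while Theorem 1 bounds the total. Part (c) shows that reaching the cubic rate up to logarithms requires $(1-o(1))\log_2\log H$ batches.

*Lower bound analysis.* Part (a) uses states that fail with probability about $\tau/H$. This difficulty is present at every nearby level. Parts (b) and (c) use states that are hard to learn only when their self-loop probability is close to $\tau$. The learner has to discover which states these are, and with few batches it must spend many samples on states that turn out to be easy. See Appendix C.

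## 6 Coherent Risk Measures

We now determine which features of a risk measure make it costly on average.

**Risk scales.** A *distortion* is a concave nondecreasing function $G:[0,\infty)\to[0,1]$ with $G(0)=0$ and $G(1)=1$. A *risk scale* is a family $(\mathcal G_\tau)_{0<\tau\le1}$ of nonempty sets of distortions with two properties:

1. The function $g_\tau(p):=\sup_{G\in\mathcal G_\tau}G(p)$ tends to $0$ as $p\to0$.
2. If $G\in\mathcal G_\tau$ and $\lambda\ge1$, then $G(\lambda\,\cdot)\in\mathcal G_{\tau/\lambda}$.

Let $\rho_\tau(P;V)$ be the infimum, over $G\in\mathcal G_\tau$, of the mean of the distribution function $G\circ F_{P,V}$. The definitions and monotonicity properties of Section 3 carry over. The number $g_\tau(p)$ is the weight assigned to a loss of probability $p$.

CVaR is the scale $\mathcal G_\tau=\{\min(1,\cdot/\tau)\}$. Here are two further examples.

- **Tail risk measures.** A law-invariant coherent risk measure is represented by a set $\mathcal G$ of distortions (Kusuoka, 2001). Applying it to the worst $\tau$-fraction of outcomes (Liu and Wang, 2021) gives $\mathcal G_\tau=\{G(\cdot/\tau):G\in\mathcal G\}$. This is a risk scale whenever $\mathcal G$ has property 1.
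- **Cressie–Read sets** (Duchi and Namkoong, 2021). The worst expectation over $\{Q\ll P:\mathbb E_P(dQ/dP)^\alpha\le\tau^{1-\alpha}\}$ defines a risk scale. For $\alpha=2$ this is the $\chi^2$ ball of radius $1/\tau-1$.

For $\epsilon\le H$, define the *rare-loss complexity*

$$
\Lambda_\tau(\epsilon)=\frac{H^4}{\epsilon^2}\sup\Bigl\{\frac{\min\{g_\tau(p),1/H\}^2}{p}\;:\;0<p\le1,\ g_\tau(p)\ge\frac{\epsilon}{H^2}\Bigr\}. \tag{4}
$$

It is finite and nonincreasing in $\tau$. For CVaR it equals $H^3/(\tau\epsilon^2)$, so the parameter $\Lambda$ in (1) is $\Lambda_{\tau/2}(\xi)$. For a general scale, run Algorithm 1 with $\Lambda=\Lambda_{\tau/2}(\xi)$ and $\bar x=H$.

**Theorem 4 (Average Complexity of a Risk Scale).** *Let $S,A\ge2$, $\tau_0\le1/2$, $\epsilon\le H/8$ and $\delta\le1/10$. For every risk scale,*

$$
c\,SA\,\Lambda_{2\tau_0}(8\epsilon)\;\le\;\inf\ \sup_{\mathcal M}\ \bar{\mathsf n}(\mathcal M,\tau_0)\;\le\;\tilde O\bigl(SA\,\Lambda_{\tau_0/2}(\xi)\bigr),
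$$

*where the infimum is over $(\epsilon,\delta)$-correct algorithms and $\xi=\epsilon/2^{R^*+5}\ge c\epsilon/\log H$.*

The two sides agree up to logarithms whenever $\Lambda_\tau(\epsilon)$ varies at most polynomially under rescaling of $\tau$ and $\epsilon$.

**Corollary 1.** *Assume in addition that $\tau_0\le1/4$ and $\epsilon\le H/16$. For Cressie–Read sets of order $\alpha\ge2$, the optimal average complexity is*

$$
\tilde\Theta\Bigl(\frac{SAH^{3+1/(\alpha-1)}}{\tau_0\epsilon^2}\Bigr).
$$

*For the tail scale of any coherent risk measure whose distortions have slope at most $K$, it is $\tilde O(KSAH^3/(\tau_0\epsilon^2))$.*

## 7 Conclusion

In every MDP, the extra horizon factor of iterated CVaR occurs only at exceptional risk levels, provided the learner can adapt its sampling $O(\log\log H)$ times. For general coherent risk scales, the cost that survives averaging is that of estimating rare losses. Two questions remain open here. Our batch lower bound is for two actions and constant relative accuracy, and fewer batches may suffice in other regimes. We also do not know whether averaging over the level helps in online learning.

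## References

- Agarwal, A., Kakade, S., and Yang, L. F. (2020). Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.
- Al Marjani, A., and Proutiere, A. (2021). Adaptive sampling for best policy identification in Markov decision processes. *ICML*.
- Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91.
- Bahrami, A., Mortensen, O., and Talebi, M. S. (2026). Near-optimal sample complexity for recursive entropic risk reinforcement learning with a generative model. arXiv:2610.06931.
- Bäuerle, N., and Glauner, A. (2022). Markov decision processes with recursive risk measures. *European Journal of Operational Research*, 296.
- Ben-Tal, A., den Hertog, D., De Waegenaere, A., Melenberg, B., and Rennen, G. (2013). Robust solutions of optimization problems affected by uncertain probabilities. *Management Science*, 59.
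- Deng, Z., Khan, S., and Zou, S. (2025). Near-optimal sample complexity for iterated CVaR reinforcement learning with a generative model. *AISTATS*. arXiv:2503.08934.
- Du, Y., Wang, S., and Huang, L. (2023). Provably efficient risk-sensitive reinforcement learning: Iterated CVaR and worst path. *ICLR*.
- Duchi, J., and Namkoong, H. (2021). Learning models with uniform performance via distributionally robust optimization. *Annals of Statistics*, 49.
- Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7.
- Gao, Z., Han, Y., Ren, Z., and Zhou, Z. (2019). Batched multi-armed bandits problem. *NeurIPS*.
- Keramati, R., Dann, C., Tamkin, A., and Brunskill, E. (2020). Being optimistic to be conservative: Quickly learning a CVaR policy. *AAAI*.
- Kusuoka, S. (2001). On law invariant coherent risk measures. *Advances in Mathematical Economics*, 3.
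- Li, G., Wei, Y., Chi, Y., Gu, Y., and Chen, Y. (2020). Breaking the sample size barrier in model-based reinforcement learning with a generative model. *NeurIPS*.
- Liu, F., and Wang, R. (2021). A theory for measures of tail risk. *Mathematics of Operations Research*, 46.
- Mortensen, O., and Talebi, M. S. (2026). On the sample complexity of discounted reinforcement learning with optimized certainty equivalents. arXiv:2605.21763.
- Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. (2016). Batched bandit problems. *Annals of Statistics*, 44.
- Ruszczyński, A. (2010). Risk-averse dynamic programming for Markov decision processes. *Mathematical Programming*, 125.
- Shi, L., Li, G., Wei, Y., Chen, Y., Geist, M., and Chi, Y. (2023). The curious price of distributional robustness in reinforcement learning with a generative model. *NeurIPS*.
- Sidford, A., Wang, M., Wu, X., Yang, L. F., and Ye, Y. (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*.
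- Spielman, D. A., and Teng, S.-H. (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51.
- Wang, K., Kallus, N., and Sun, W. (2023). Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. *ICML*.
- Wang, Y., Deng, Z., Bastian, N. D., and Zou, S. (2026). Improved sample complexity of robust reinforcement learning with KL uncertainty sets. arXiv:2611.33592.
- Zanette, A., Kochenderfer, M., and Brunskill, E. (2019). Almost horizon-free structure-aware best policy identification with a generative model. *NeurIPS*.

## A Notations and Useful Lemmas

Appendices A and B treat an arbitrary risk scale, with $\Lambda=\Lambda_{\tau/2}(\xi)$ and $\xi\le H/16$. The choice $\bar x=(1-\gamma\tau)H$ is used only for CVaR with $\tau\ge1/2$. Since $g_\tau(p)\ge p$, taking $p=1/H$ in (4) gives $\Lambda\ge H^3/\xi^2\ge1$.

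**Lemma 1 (Comparison).** *Let $\mathcal T$ be any of the true or empirical Bellman operators, let $B\subseteq\mathcal S$, and let $u\ge0$. Suppose $X\le\mathcal TX$ and $Y\ge\mathcal TY$ on $B$, and $X\le Y+u$ off $B$. Then $X\le Y+u$ everywhere.*

*Proof.* If $m=\max(X-Y)>u$, the maximum is attained at some $s\in B$. Then $m\le(\mathcal TX-\mathcal TY)(s)\le\gamma m$, a contradiction. ∎

**Lemma 2 (Steep Points Are Rare).** *If $f:\mathbb R\to[0,D]$ is nondecreasing and $h>0$, then $\{t:f(t+h)-f(t)>\xi\}$ has Lebesgue measure at most $hD/\xi$.*

*Proof.* The integral of $f(t+h)-f(t)$ over $[-K,K]$ equals $\int_K^{K+h}f-\int_{-K}^{-K+h}f\le hD$. Let $K\to\infty$ and apply Markov's inequality. ∎

Say that $P$ and $P'$ are *$\zeta$-close along $V$* if $F=F_{P,V}$ and $F'=F_{P',V}$ satisfy

$$
\bigl(\sqrt F-\sqrt{F'}\bigr)^2+\bigl(\sqrt{1-F}-\sqrt{1-F'}\bigr)^2\le\zeta^2\qquad\text{at every }t. \tag{5}
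$$

This relation is symmetric. The next lemma is the main estimate, and it is proved in Appendix E.1.

**Lemma 3 (One-Step Transfer).** *Let $x\ge1$ and $\zeta=1/(4\ell\sqrt{x\Lambda})$. Assume either that $\eta=\xi/\sqrt{xH^3}$ and $\sigma\in[\tau/2,1]$, or that $\eta=0$, $x=\bar x$ and $\sigma=\tau$. Let $V,\tilde V\in[0,H]^{\mathcal S}$ satisfy $\|V-\tilde V\|_\infty\le\xi/(4H)$, and let $P,P'$ be $\zeta$-close along $\tilde V$. Then, for all $r\in[0,1]$,*

$$
\varphi\bigl(r+\gamma\rho_{\sigma e^{-\eta}}(P';V)\bigr)\le r+\gamma\rho_\sigma\bigl(P;\varphi(V)\bigr). \tag{6}
$$

Finally, let $W=\mathrm{VI}(B,w,\sigma)$, and let $W_\infty$ be the fixed point of that iteration. The iterates lie in $[0,H]^{\mathcal S}$, increase, and converge at rate $\gamma$. Hence

$$
W\le\widehat{\mathcal T}_\sigma W\ \text{ on }B,\qquad W_\infty-\frac{\xi}{8H}\le W\le W_\infty . \tag{7}
$$

## B Proofs of Theorems 1 and 2: Sample Complexity Upper Bounds

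### B.1 Proof of Theorem 1

**Step 1: The good event.** Fix a batch $k$ that is not skipped, and condition on the earlier batches. This fixes $B$, $L$ and $U$. Write $\sigma_j=\tau e^{j\eta_k}$ and $V_j=V^*_{\sigma_j}$ for $|j|\le2$. All these levels lie in $[\tau/2,1]$. Let $\zeta=1/(4\ell\sqrt{x_k\Lambda})$, so that $N_k\zeta^2\ge\iota$.

The left side of (5) is at most the Bernoulli KL divergence. Apply Chernoff's bound at each of at most $S$ thresholds. For any $V$ independent of the samples from $(s,a)$, it follows that $P_{s,a}$ and $\widehat P_{s,a}$ are $\zeta$-close along $V$ except with probability $2Se^{-\iota}$. We apply this to $V_{-2}$ and $V_0$.

The vectors $W^\pm$ depend on the samples. For $s\in B$ and $u\in[0,H]$, let $W^\pm_{s,u}$ be the fixed point of the corresponding iteration with coordinate $s$ held at $u$. This vector is independent of the samples from $s$. It is $1$-Lipschitz in $u$ by Lemma 1, and it equals $W^\pm_\infty$ when $u=W^\pm_\infty(s)$.

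Take a $\xi/(8H)$-net of $[0,H]$ with at most $5H^2/\xi$ points. By (7), $W^\pm$ is within $\xi/(4H)$ of $W^\pm_{s,u}$ for some $u$ in the net. We therefore need closeness along at most $12H^2/\xi$ vectors per pair and batch. The total failure probability is at most

$$
R\cdot SA\cdot\frac{12H^2}{\xi}\cdot2Se^{-\iota}=\frac\delta H .
$$

Outside this failure event, Lemma 3 gives the following on $B\times\mathcal A$ in every executed batch:

$$
\varphi(\mathcal Q_{\sigma_{-2}}V_{-2})\le\widehat{\mathcal Q}_{\sigma_{-1}}\varphi(V_{-2}), \tag{8a}
$$

$$
\varphi(\widehat{\mathcal Q}_{\sigma_{-1}}W^-)\le\mathcal Q_\tau\,\varphi(W^-), \tag{8b}
$$

$$
\varphi(\mathcal Q_\tau V_0)\le\widehat{\mathcal Q}_{\sigma_1}\varphi(V_0), \tag{8c}
$$

$$
\varphi(\widehat{\mathcal Q}_{\sigma_1}W^+)\le\mathcal Q_{\sigma_2}\varphi(W^+). \tag{8d}
$$

Steps 2 and 3 take place on this good event.

**Step 2: The bounds are valid.** We show by induction that after batch $k$,

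$$
L\le\mathcal T^\pi_\tau L,\qquad V^*_\tau\le U,\qquad U-L\le\theta_k\ \text{ off }B. \tag{9}
$$

By Lemma 1, the first inequality implies $L\le V^\pi_\tau\le V^*_\tau$. The claims hold initially, with $\theta_0=0$, and a skipped batch preserves them. Consider an executed batch, and mark updated quantities with a prime.

We have $L'=\max\{L,\varphi(W^-)\}$ at every state, since off $B$ we have $\varphi(W^-)=\varphi(L)\le L$. If line 4 updates $s$, then (7) and (8b) give

$$
L'(s)=\varphi(W^-(s))\le(\mathcal Q_\tau\varphi(W^-))(s,\pi'(s))\le(\mathcal T^{\pi'}_\tau L')(s).
$$

At any other state the action is unchanged, and $L'(s)=L(s)\le(\mathcal T^\pi_\tau L)(s)\le(\mathcal T^{\pi'}_\tau L')(s)$.

Maximizing (8c) over actions gives $\varphi(V_0)\le\widehat{\mathcal T}_{\sigma_1}\varphi(V_0)$ on $B$. Off $B$ we have $\varphi(V_0)\le U=W^+_\infty$. Lemma 1 and (7) yield $\varphi(V_0)\le W^++\xi$. Hence $V_0\le W^++8\xi$, and so $V^*_\tau\le U'$. The last claim in (9) follows from line 6 and the fact that retired states are never updated.

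**Step 3: Only steep states remain active.** Off the set $B$ in force at the start of the batch, (9) gives

$$
\varphi(V_{-2})\le V_0\le L+\theta_{k-1},\qquad\varphi(W^+)\le U\le V_2+\theta_{k-1}.
$$

On $B$, (8a) gives $\varphi(V_{-2})\le\widehat{\mathcal T}_{\sigma_{-1}}\varphi(V_{-2})$. Also on $B$, (7) and (8d) give $\varphi(W^+)\le\mathcal T_{\sigma_2}\varphi(W^+)$. By Lemma 1,

$$
\varphi(V_{-2})\le W^-_\infty+\theta_{k-1},\qquad\varphi(W^+)\le V_2+\theta_{k-1}.
$$

Using (7) and $\varphi(v)\ge v-7\xi$, we obtain on $B$

$$
L'\ge V_{-2}-\theta_{k-1}-15\xi,\qquad U'\le V_2+\theta_{k-1}+15\xi. \tag{10}
$$

Since $\theta_k=2\theta_{k-1}+31\xi$, a state $s$ remains active after batch $k$ only if

$$
V^*_{\tau e^{2\eta_k}}(s)-V^*_{\tau e^{-2\eta_k}}(s)>\xi. \tag{11}
$$

Define $V^*_\sigma(s)=2H$ for $\sigma>1$. With this convention, (11) also holds when the batch is skipped.

A batch with $\eta_k=0$ is never skipped, and by (11) it retires every state. Since $z_R=H\ge\bar x$, we have $\eta_R=0$. At termination, (9) gives $V^*_\tau-V^\pi_\tau\le U-L\le\theta_R<\epsilon$. This proves correctness.

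**Step 4: Counting samples.** Put $N_0=17\ell^2\iota\Lambda$, so that $N_k\le N_0x_k$. On every run the total number of samples is at most $RSAN_0\bar x$. For CVaR we have $\bar x\le2(1-\gamma\tau)H$, which proves (i).

For $k<R$, put $h_k=2\xi/\sqrt{z_kH^3}$ and define the deterministic set

$$
X_k(s)=\bigl\{\tau\in(0,1]:V^*_{\tau e^{h_k}}(s)-V^*_{\tau e^{-h_k}}(s)>\xi\bigr\}.
$$

Lemma 2, applied to $t\mapsto V^*_{e^t}(s)\in[0,2H]$, gives

$$
\int_{X_k(s)}\frac{d\tau}\tau\le\frac{2h_k\cdot2H}{\xi}=\frac8{\sqrt{Hz_k}} .
$$

Consequently the function

$$
\psi(\tau)=\frac1{8RS}\sum_s\sum_{k<R}\sqrt{Hz_k}\;\mathbf 1\{\tau\in X_k(s)\}
$$

satisfies $\int_0^1\psi\,d\tau/\tau\le1$.

On the good event, $s$ is sampled in batch $k+1$ only if $\eta_k>0$ and $\tau\in X_k(s)$. By (2), that batch draws at most $N_0\beta\sqrt{Hz_k}$ samples per action. The first batch costs at most $SAN_0\beta$, and the failure event contributes at most $(\delta/H)RSAN_0H$ to the expectation. Therefore

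$$
\mathsf n(\mathcal M,\tau)\le SAN_0\bigl(\beta+R+8R\beta\psi(\tau)\bigr)\le136\,R\beta\ell^2\iota\,SA\,\Lambda_{\tau/2}(\xi)\,\bigl(1+\psi(\tau)\bigr). \tag{12}
$$

Substituting (1) proves (ii). For $R=R^*$ we have $\beta\le2$ and $2^R\le2(1+\log_2H)$, and integrating (12) gives (3). ∎

### B.2 Proof of Theorem 2

Apply Step 1 to a single batch with $B=\mathcal S$, keeping only (8a) and (8b). These involve no level above $\tau$. Write $W$ for the output of value iteration.

By (7) and (8b), $\varphi(W)\le\mathcal T^\pi_\tau\varphi(W)$, so $V^\pi_\tau\ge W-7\xi$. By (8a), Lemma 1 and (7), $W\ge V^*_{\tau e^{-2\eta}}-8\xi$. This proves the first claim.

For the second, take $X=\{\tau:\langle\mu,V^*_\tau-V^*_{\tau e^{-2\eta}}\rangle>\xi\}$. Lemma 2, applied to $t\mapsto\langle\mu,V^*_{\min(1,e^t)}\rangle$, bounds its logarithmic measure by $2\eta H/\xi=2/\sqrt{xH}$. ∎

## C Proof of Theorem 3: Sample Complexity Lower Bounds

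### C.1 Construction of hard problem instances

Each instance has one absorbing state and $S-1$ decision states. An action at a decision state has a parameter $p$, and it either stays at that state or moves to the absorbing state. Let $\Phi(z)=1/(1-\gamma+\gamma z)$.

- In a **failure instance**, decision states have reward $1$, the absorbing state has reward $0$, and $p$ is the probability of absorption. The value of repeating the action solves $v=1+\gamma(1-g_\tau(p))v$, so it equals $\Phi(g_\tau(p))$.
- In an **escape instance**, as in Deng et al. (2025), decision states have reward $0$, the absorbing state has reward $1$, and $p$ is the probability of staying. With $q=1-g_\tau(p)$, the value solves $v=\gamma((1-q)v+qH)$, so it equals $H-\Phi(q)$.

For CVaR, $g_\tau(p)=\min\{1,p/\tau\}$. Since $\gamma\ge1/2$,

$$
\Phi(z)-\Phi(z')=\gamma(z'-z)\Phi(z)\Phi(z')\ge\frac{(z'-z)H^2}{18}\qquad(0\le z\le z'\le2/H). \tag{13}
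$$

Let $d(p,p')=|\arcsin\sqrt p-\arcsin\sqrt{p'}|$. The Hellinger affinity of the two Bernoulli laws is $\cos d$. Their $n$-fold products therefore have total variation distance at most

$$
\sqrt{1-\cos^{2n}d}\le\sqrt n\,d. \tag{14}
$$

The derivative of $\arcsin$ is at most $2$ on $[0,\sqrt3/2]$, so

$$
d(p,p')\le\frac{2(p-p')}{\sqrt p}\qquad(0\le p'<p\le3/4). \tag{15}
$$

**Lemma 4 (Testing).** *Suppose all actions at a decision state $s$ have parameter $p$, and that at level $\tau$ the parameter $p'$ has a value larger by more than $\epsilon$. Let $N_{s,a}$ count the queries to $(s,a)$ of an $(\epsilon,1/10)$-correct algorithm. Then, for at least $A-1$ actions $a$,*

$$
\mathbb P\Bigl(N_{s,a}>\frac1{25\,d(p,p')^2}\Bigr)\ge\frac15 .
$$

The proof is in Appendix E.2.

### C.2 Establishing the lower bounds

**Part (a).** Take the failure instance with all parameters equal to $p=\tau_0/H$. For $\tau\in I$, let $p'=p-20\tau\epsilon/H^2\ge0$. By (13), the value gap exceeds $\epsilon$. Since $p\ge\tau/(2H)$, (15) gives $d(p,p')^2\le3200\,\tau\epsilon^2/H^3$. Apply Lemma 4 at every decision state and use $(S-1)(A-1)\ge SA/4$.

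**Part (b).** Take the escape instance in which $S_j$ states have all their parameters equal to the left endpoint $p_j$ of cell $j$. For $\tau$ in that cell, $q=1-p_j/\tau\in[0,1/H]$. The parameter $p'=p_j-20\tau\epsilon/H^2$ gives $q'=q+20\epsilon/H^2\le2/H$. By (13), the value gap exceeds $\epsilon$. By (15), $d(p_j,p')^2\le3200\,\tau\epsilon^2/H^4$.

By Lemma 4, at least $S_j(A-1)$ pairs each receive $cH^4/(\tau\epsilon^2)$ queries in expectation. Under equal sampling, one such pair forces this count on all $SA$ pairs.

**Part (c).** Use escape instances in which both actions at state $s$ have parameter $p_s$, where the $p_s$ are independent and uniform on $[\tau_0,3\tau_0]$. Fix $\tau\in I$, a state $s$, and the parameters of the other states. Let $\mathbb P_p$ denote the law when $p_s=p$. Let $Z_k$ be the number of queries to $s$ in the first $k$ batches, with $Z_0=0$. Define

$$
m_0=1,\qquad m_k=\beta H\sqrt{m_{k-1}},\qquad n_k=\frac{m_k}{100\tau}.
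$$

Then $m_R=(\beta H)^{2-2^{1-R}}=H^2$.

The parameter $\tau$ has value $0$, while $\tau(1-1/H)$ has value $\gamma H/(1+\gamma)>\epsilon$. By (15), their distance $d$ is at most $2\sqrt\tau/H$. Lemma 4 gives $\mathbb P_\tau(Z_R>n_R)\ge1/5$. Hence, for some $k$, the event

$$
E=\{Z_{k-1}\le n_{k-1},\ Z_k>n_k\}
$$

has $\mathbb P_\tau(E)\ge1/(5R)$.

Represent the simulator by an independent sequence of answers for each pair. Batch $k$ is chosen before its answers are seen. Thus $E$ depends on the two sequences at $s$ only through their first $\lfloor n_{k-1}\rfloor$ entries. Put $\Delta=\tau/(4R\sqrt{m_{k-1}})$. For $p\in[\tau,\tau+\Delta]\subseteq[\tau_0,3\tau_0]$, (14) and (15) give

$$
|\mathbb P_p(E)-\mathbb P_\tau(E)|\le\sqrt{2n_{k-1}}\,\frac{2\Delta}{\sqrt\tau}\le\frac1{10R}.
$$

It follows that

$$
\frac1{2\tau_0}\int_{\tau_0}^{3\tau_0}\mathbb E_pZ_R\,dp\ge\frac{\Delta}{2\tau_0}\cdot\frac{n_k}{10R}=\frac{\beta H}{8000R^2\tau_0}.
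$$

Average over the other parameters, sum over $s$, and average over $\tau\in I$. By Fubini's theorem, some fixed MDP has $\bar{\mathsf n}(\mathcal M,\tau_0)\ge(S-1)\beta H/(8000R^2\tau_0)$. This is the claim for $A=2$ and $\epsilon=H/40$. ∎

## D Proofs for Coherent Risk Measures

### D.1 Proof of Theorem 4

The upper bound follows by integrating (12) with $R=R^*$ and using $\Lambda_{\tau/2}\le\Lambda_{\tau_0/2}$.

For the lower bound, choose $p_*$ attaining at least half the supremum that defines $\Lambda_{2\tau_0}(8\epsilon)$. Since $g_{2\tau_0}(1/H)\ge1/H$, we may take $p_*\le1/H$. Put

$$
y=\min\{g_{2\tau_0}(p_*),1/H\},\qquad n=\Bigl\lfloor\frac{yH^2}{8\epsilon}\Bigr\rfloor\ge1,\qquad u_*=\arcsin\sqrt{p_*}\le\frac\pi4 .
$$

Then $n^2/p_*\ge\Lambda_{2\tau_0}(8\epsilon)/8$. For $u\in[0,2u_*]$, let $\mathcal M_u$ be the failure instance with all parameters equal to $\sin^2u$. This family does not depend on the level.

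Fix $\tau\in[\tau_0,2\tau_0]$. The function $g_\tau$ is nondecreasing, $g_\tau(p)/p$ is nonincreasing, and $g_\tau(0+)=0$. So $g_\tau$ is continuous. The value $f(u)=\Phi(g_\tau(\sin^2u))$ is therefore continuous and nonincreasing, and

$$
f(0)-f(u_*)\ge\Phi(0)-\Phi(y)\ge yH^2/4\ge2\epsilon n .
$$

Choose $0=u_0<u_1<\dots<u_n\le u_*$ with $f(u_j)=H-2\epsilon j$. Set $u_{n+1}=2u_*$ and $l_j=u_j-u_{j-1}$. For $1\le j\le n$ and $u\in[u_j,u_{j+1}]$, Lemma 4 with $p'=\sin^2u_{j-1}$ gives

$$
\mathsf n(\mathcal M_u,\tau)\ge\frac{SA}{500\,(u-u_{j-1})^2}.
$$

Using $1/(a+b)\le(1/a+1/b)/4$,

$$
\sum_{j=1}^n\int_{u_j}^{u_{j+1}}\frac{du}{(u-u_{j-1})^2}
=\sum_{j=1}^n\Bigl(\frac1{l_j}-\frac1{l_j+l_{j+1}}\Bigr)
\ge\frac12\sum_{j=1}^n\frac1{l_j}+\frac1{4l_1}-\frac1{4l_{n+1}}\ge\frac{n^2}{2u_*}.
$$

The last step uses $l_1\le u_*\le l_{n+1}$ and the Cauchy–Schwarz inequality. Since $u_*^2\le4p_*$, the average of $\mathsf n(\mathcal M_u,\tau)$ over $u\in[0,2u_*]$ is at least $cSAn^2/p_*$. This holds for every $\tau\in[\tau_0,2\tau_0]$, so Fubini's theorem supplies a single $u$ with the required bound on $\bar{\mathsf n}(\mathcal M_u,\tau_0)$. ∎

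### D.2 Proof of Corollary 1

Let $\mathcal G_\tau$ consist of the continuous distortions with $\int_0^1(G')^\alpha\le\tau^{1-\alpha}$. Property 2 follows by a change of variables.

This set represents the Cressie–Read problem. Given a feasible $Q$, let $G'$ be the decreasing rearrangement of $dQ/dP$. Then $G\in\mathcal G_\tau$ and $F_{Q,V}\le G\circ F_{P,V}$. Conversely, given $G\in\mathcal G_\tau$, order the states by $V$ and assign them the successive increments of $G$ along the cumulative probabilities. The resulting $Q$ has $F_{Q,V}=G\circ F_{P,V}$, and it is feasible by Jensen's inequality.

Let $\alpha'=\alpha/(\alpha-1)\in(1,2]$. Hölder's inequality gives $g_\tau(p)\le(p/\tau)^{1/\alpha'}$, which proves property 1. The ratio $\min\{(p/\tau)^{2/\alpha'},H^{-2}\}/p$ is maximized at $p=\tau H^{-\alpha'}$. Hence

$$
\Lambda_\tau(\epsilon)\le\frac{H^{2+\alpha'}}{\tau\epsilon^2}.
$$

Now let $\tau\le1/2$, keep this $p$, and put $q=1/(\sqrt2H)$. We claim that $g_\tau(p)\ge q$. This is immediate if $q\le p$. Otherwise, the piecewise linear distortion through $(p,q)$ satisfies

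$$
\int_0^1(G')^\alpha\le q^\alpha p^{1-\alpha}+1=2^{-\alpha/2}\tau^{1-\alpha}+1\le\tau^{1-\alpha}.
$$

Thus $\Lambda_\tau(\epsilon)\ge H^{2+\alpha'}/(2\tau\epsilon^2)$ for $\epsilon\le H/2$. Since $2+\alpha'=3+1/(\alpha-1)$, Theorem 4 gives the first statement.

For the second statement, $g_\tau(p)\le Kp/\tau$ gives $\Lambda_\tau(\epsilon)\le KH^3/(\tau\epsilon^2)$. ∎

## E Proof of Lemmas

### E.1 Proof of Lemma 3

Put $b=\xi/H^2$. Each side of (6) is $2$-Lipschitz in $V$. It therefore suffices to take $V=\tilde V$ and prove (6) with a margin of $\xi/H=bH$.

Fix $G\in\mathcal G_\sigma$. Write $F=F_{P,V}$ and $F'=F_{P',V}$, and set

$$
y=G(F),\qquad y'=G(e^\eta F').
$$

**Step 1: A pointwise bound.** We claim that at every $t$,

$$
y-y'\le b+\frac b{2\ell}\sqrt{H\min\{y,1-y\}}. \tag{16}
$$

This is trivial if $y<b$, so assume $y\ge b$. Since $G\le g_{\tau/2}$, definition (4) implies

$$
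\frac{y\min\{y,1/H\}}{F}\le\Lambda b^2. \tag{17}
$$

Indeed, if $y\le1/H$, use $p=F$ in (4). If $y>1/H$, use $p=F/(Hy)$, for which concavity gives $G(p)\ge1/H$.

Let $\omega=2\zeta/\sqrt F$. By (5), $F'\ge(1-\omega)F$. Concavity of $G$ and (17) then give

$$
y'\ge y\min\{1,e^\eta(1-\omega)\},\qquad y\omega\le\frac b{2\ell\sqrt x}\max\{1,\sqrt{Hy}\}. \tag{18}
$$

Since also $y'\ge0$, we have $y-y'\le y\omega$. This proves (16) when $y\le1/2$.

Suppose $y>1/2$. Then $Hy>1$, and (18) gives $\omega\le b\sqrt{H/(2x)}$. There are three cases.

*Case 1: $\eta=\xi/\sqrt{xH^3}=b\sqrt{H/x}$.* Here $\omega\le\eta/\sqrt2$ and $\eta\le1/16$. So $e^\eta(1-\omega)\ge(1+\eta)(1-\eta/\sqrt2)\ge1$, and $y'\ge y$.

*Case 2: $\eta=0$ and $x=H$.* Here $y-y'\le\omega\le b$.

*Case 3: CVaR with $\eta=0$, $\sigma=\tau\ge1/2$ and $x=(1-\gamma\tau)H$.* Here $F\ge\tau y$, so (5) gives $\sqrt{1-F'}\le\sqrt{1-\tau y}+\zeta$. Therefore

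$$
y-y'\le\frac{2\zeta}\tau\bigl(\sqrt{1-\tau}+\sqrt{1-y}\bigr)+\frac{\zeta^2}\tau .
$$

Since $\Lambda=2/(\tau Hb^2)$, we have $2\zeta/\tau\le(b/2\ell)\sqrt{H/x}$ and $\zeta^2/\tau\le b/32$. As $x\ge\max\{1,(1-\tau)H\}$, (16) follows.

**Step 2: Integration.** Let $Y$ have distribution function $y$, with mean $m$ and standard deviation $\nu$. Let $m'$ be the mean of the distribution function $y'$. By Chebyshev's inequality, $\min\{y(t),1-y(t)\}\le\nu^2/(t-m)^2$. Hence

$$
\int_0^H\sqrt{\min\{y,1-y\}}\,dt\le2\int_0^H\min\{1,\nu/u\}\,du\le2(1+\nu\log H)\le2\ell(1+\nu).
$$

Since $m'-m=\int_0^H(y-y')\,dt$, (16) gives

$$
2(m'-m)\le2bH+2b\sqrt H(1+\nu)\le5bH+b\nu^2. \tag{19}
$$

**Step 3: The quadratic correction.** By convexity, $(r+\gamma m)^2\le(1-\gamma)(rH)^2+\gamma m^2\le H+\gamma m^2$. Using $0\le\varphi'\le2$ and (19),

$$
\varphi(r+\gamma m')\le r+\gamma m-7\xi+b(H+\gamma m^2)+\gamma(5bH+b\nu^2).
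$$

On the other hand,

$$
r+\gamma\,\mathbb E\varphi(Y)=r+\gamma m-7\gamma\xi+\gamma b(m^2+\nu^2).
$$

The variance terms cancel on subtraction. Since $(1-\gamma)\xi=bH$,

$$
r+\gamma\,\mathbb E\varphi(Y)-\varphi(r+\gamma m')\ge7bH-6bH=bH .
$$

By property 2, $G(e^\eta\,\cdot)\in\mathcal G_{\sigma e^{-\eta}}$, so $\rho_{\sigma e^{-\eta}}(P';V)\le m'$. Since $\varphi$ is increasing on $[0,H]$, the variable $\varphi(Y)$ has distribution function $G\circ F_{P,\varphi(V)}$. Taking the infimum over $G\in\mathcal G_\sigma$ proves (6) with margin $bH$. ∎

### E.2 Proof of Lemma 4

At least $A-1$ actions satisfy $\mathbb P(\pi(s)=a)\le1/2$. Fix one of them, and let $\mathbb P'$ be the law after changing only the parameter of $(s,a)$ to $p'$. In the changed MDP every $\epsilon$-optimal policy plays $a$ at $s$, so $\mathbb P'(\pi(s)\ne a)\le1/10$.

Let $n=\lfloor1/(25\,d(p,p')^2)\rfloor$ and $E=\{N_{s,a}\le n,\ \pi(s)\ne a\}$. The event $E$ is determined by the first $n$ answers at $(s,a)$, the answers at the other pairs, and the algorithm's own randomness. By (14),

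$$
\mathbb P(E)\le\mathbb P'(E)+\frac15\le\frac3{10}.
$$

Hence $\mathbb P(N_{s,a}\ge n+1)\ge1/2-3/10=1/5$. ∎
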